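# Five Levels of Complexity for Horn Clause Consistency with a Fixed Negative Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kietz proved that consistency for determinate Horn clauses is PSPACE-hard, using negative examples that have at most two constants and depend only on the alphabet. We ask how the complexity of consistency depends on such an example when it is held fixed. Hypotheses are arbitrary function-free Horn clauses under θ-subsumption. For one negative example with two constants, each named by a unary predicate, the problem is in P or complete for NP, PSPACE, EXPTIME or coNEXPTIME, according to an explicit criterion. If all predicates have arity at most two, names are not needed and only the first three cases occur. The main step works for any number of constants beyond one. For instance, if two binary predicates are permutations of the constants, the problem is PSPACE-hard, and it is in EXPTIME or coNEXPTIME-complete.

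**Keywords:** Inductive Logic Programming, consistency problem, product homomorphism problem.

## 1 Introduction

Lower bounds in Inductive Logic Programming usually encode a hard problem in a set of examples. In Kietz's reduction from automata intersection [10, Lemma 14], the automata appear only in the positive examples. The negative examples are tiny, and they are the same for all automata over a given alphabet. This suggests treating a negative example as a parameter, and asking which ones make generalization hard.

**Definition 1 (Consistency with a fixed negative example).** Fix a finite set of predicates and a ground function-free Horn clause N with a head. The problem CONS(N) is the following.

*Given:* ground function-free Horn clauses E₁,…,Eₘ with the head predicate of N.

*Decide:* is there a function-free Horn clause that θ-subsumes every Eᵢ and does not θ-subsume N?

As in [10, Definition 5], a function-free clause may contain constants. We do not require it to be linked or determinate.

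For example, let N have head h(1) and the body literals f(0), x(0,0), x(0,1), x(1,1) for each letter x. Let the Eᵢ be Kietz's encodings of two or more automata, with disjoint sets of new constants as states. Then a consistent clause exists exactly when the automata accept a common word, which is a PSPACE-complete question [11].

When the negative example is part of the input, consistency is the complement of the product homomorphism problem. Willard [18] showed that problem to be NEXPTIME-complete, and ten Cate and Dalmau [5] showed this for a single binary predicate. These results locate the hardest case, but do not classify negative examples. Known classifications in learning theory fix the whole database [8] or a basis of propositional connectives [4]. We know of no published one that fixes only the negative example.

Our starting point is Plotkin's least general generalization [14]. The *product* P of E₁,…,Eₘ has m-tuples of constants as its terms. The tuple (c,…,c) is identified with the constant c, and all other tuples are variables. The head is formed coordinatewise. A literal is in the body if its i-th coordinate is in the body of Eᵢ for every i.

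Let D be the set of constants of N, and let R^N be the relation that the body of N lists for the predicate R. A *solution* of P is a map from its terms to D that fixes constants, sends the head to the head of N, and sends each body literal R(…) into R^N.

**Lemma 2.** *A consistent clause exists if and only if P has no solution.*

*Proof.* The projections show that P subsumes every Eᵢ. A clause that subsumes each Eᵢ by θᵢ subsumes P by (θ₁,…,θₘ). So a consistent clause exists exactly when P does not subsume N. ∎

Hence CONS(N) is always in coNEXPTIME. Constants and head arguments of P have prescribed values, and we call them *pinned*. We can check in polynomial time whether P contains a constant outside D, a predicate with R^N empty, or a term pinned to two values. In these cases there is no solution, and we disregard them from now on.

We prove that, under a condition on N, products can simulate any constraint system described by circuits (Theorem 8). We then classify negative examples with two constants (Theorem 15), assuming in some cases that the constants are named. The classification uses the classes of Schaefer [15] and of Allender et al. [1], but it is not determined by them. Duplicating one predicate can move the problem from P to PSPACE-complete.

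## 2 Properties of the Negative Example

**Definition 3 (Names and definability).** A unary predicate U is a *name* for d ∈ D if U^N = {d}. The example N is *named* if every constant has a name. A relation on D is *definable* if it is expressed in N by an existentially quantified conjunction of body literals, with constants from D allowed.

A product contains many literals whose coordinates play unrelated roles. We control them by recording the argument positions that a walk passes through.

**Definition 4 (Trace).** The *incidence graph* of a body has the terms and literals as vertices. An edge marked (R,j) joins each R-literal to its j-th argument. The *trace* of a walk records (R,j) when such an edge is taken towards the literal, and (R,j)⁻¹ in the other direction. A word is *reduced* if no letter stands next to its inverse.

**Definition 5 (Wired example).** A *step* is a literal with distinct arguments, of which one is its *entry* and another its *exit*. The remaining arguments are *pads*, and each pad may carry a naming literal. A *chain* is a sequence of steps with separate pads, in which each exit is identified with the next entry. These shared terms are its *joints*. A chain defines a binary relation on D between its first entry and its last exit. Its *spine* is the path between these two terms, and its trace is the trace of the spine.

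N is *wired* if there are a partial order on D and chains α, β such that:

1. each of α, β defines a reflexive relation contained in the order;
2. their traces are different and have the same length;
3. every concatenation of copies of α and β has a reduced trace.

In a wired example equality is definable, as α(x,y) ∧ α(y,x).

The last two definitions concern D = {0,1}.

**Definition 6 (Nogoods).** A *nogood* of R is a minimal partial assignment to its positions that no tuple of R^N extends. Its *width* is the number of positions assigned. The example N is

- *bijunctive* if all nogoods have width at most 2;
- *Horn* if no nogood contains two 0s, and *dual Horn* if none contains two 1s;
- *affine* if every R^N is the solution set of a linear system modulo 2;
- *path-like* if it is bijunctive, or Horn with only 1s in its nogoods of width at least 3, or dual Horn with only 0s in them.

Nogoods correspond to prime implicates, so the first three items are Schaefer's classes.

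**Definition 7 (Channels).** A *channel* is an unordered pair of positions of one predicate that carries a nogood of width 2. The projection of the relation to this pair is either *monotone* (=, or ≤ in one direction) or *antitone* (≠, OR or NAND). Every channel is *recurrent*, with two exceptions:

- OR channels, when N has no NAND or ≠ channel;
- NAND channels, when N has no OR or ≠ channel.

We write ρ(N) for the number of recurrent channels.

## 3 Hardness for Wired Negative Examples

**Theorem 8.** *If N is wired and has at least two constants, then CONS(N) is polynomial-time many-one equivalent to the unsatisfiability of succinct systems over N.*

**Definition 9 (Succinct system).** A succinct system consists of a list of predicates with nonempty relations, a circuit f_{R,j} : {0,1}ⁿ → {0,1}ⁿ for each position j of each listed R, and strings y_d ∈ {0,1}ⁿ for d ∈ D. It is *satisfiable* if some ψ : {0,1}ⁿ → D has ψ(y_d) = d for all d, and

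(ψ(f_{R,1}(z)), …, ψ(f_{R,r}(z))) ∈ R^N

for every listed R, of arity r, and every z ∈ {0,1}ⁿ.

One reduction is immediate from Lemma 2. The string z selects one R-literal in each example, and the circuits compute the arguments of the product literal. They replace a term pinned to d by y_d. Unused strings z repeat a constraint.

For the other reduction, we cut the computation of the circuits into coordinatewise moves, as in [5, 18]. Those reductions use more predicates, or larger arities, as the instance grows, or else enlarge the negative example. We can do none of this, so we replace each kind of move by a long chain. The chains satisfy a small cancellation condition [12]. Studying products of graphs through reduced words goes back to Stallings [16].

**Lemma 10.** *Given K, one can construct in time polynomial in K an even number p ≥ 6 and concatenations w₁,…,w_K of α and β with the following properties. Each trace has length at least 20p. Every word of length p has at most one occurrence in these traces and their inverses taken together.*

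*Proof.* We identify chains with their traces. Let ℓ be the length of α, and put k₀ = 200K and p = 10k₀ℓ. List the blocks αᵏβ for k₀ ≤ k < 2k₀ in increasing order, and cut the list into K words of 200 blocks each. Each word has length at least 20p.

A *defect* of a word is an index z at which the letters z and z+ℓ differ. Let Δ be the nonempty set of indices at which α and β differ. The defects of w_a are the Δ-indices in each β except the last, and in the α just before each β. So the gap between consecutive defects is either less than 2ℓ, or it is the *long gap* kℓ + min Δ − max Δ of the block αᵏβ.

A factor of length p contains four whole blocks, and hence at least two long gaps. These increase in w_a and decrease in its inverse, which determines the direction. The length of a long gap determines k, and with it the word and the location. ∎

**Definition 11 (Encoding of a succinct system).** Turn each circuit into a nonempty straight-line program on m ≥ max(n,2) one-bit registers. An instruction reads at most two registers and overwrites one. Started with z in the first n registers and anything in the others, the program ends with f_{R,j}(z)0…0. The set Q of *stages* has one element for each instruction of each program, and a common final stage ⊥. Let q_{R,j} be the first stage of the program for f_{R,j}.

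The *terminals* of Eᵢ are the constants in D and a private copy of Q × {0,1}. We join them by labelled edges.

- Take an instruction leading from q to q′, and values for the registers it reads. On register contents with these values, its effect is a product B₁ × … × Bₘ of binary relations on {0,1}. Introduce a label whose edges in Eᵢ go from (q,b) to (q′,b′) for (b,b′) ∈ Bᵢ.
- For d ∈ D, introduce a label whose only edge in Eᵢ goes from d to (⊥,b), where b is the i-th bit of y_d0…0.
- For each of these labels, introduce another one with the edges reversed.

Apply Lemma 10 with K the number of labels. The example Eᵢ has the head of N. Its body contains the *main literals* R((q_{R,1},b),…,(q_{R,r},b)) for listed R and b ∈ {0,1}. For each edge with label a it also contains a *wire*: a copy of w_a between the two terminals, with new constants as joints and pads.

A *hub* is a main literal together with its terminals, or a terminal in no main literal. Every wire joins two different hubs.

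Forgetting the bits maps each body to one common body T. This has terminals Q ∪ D, one main literal per listed predicate, and one wire per label. Let σ_a be the part of the spine of wire a between distances 4p and 8p from its start. Both ends of σ_a are joints. Condition 3 of Definition 5 gives:

(∗) At every vertex of a wire other than its terminals, the incident edges have distinct marks.

**Lemma 12.** *If a walk between two terms of T has a trace that reduces to the trace of σ_a, then it starts where σ_a starts.*

*Proof.* Removing backtracking changes neither the endpoints nor the reduced trace. The walk then has the form h₀u₁h₁…u_k h_k. Each u_j runs along a spine, and along the whole spine if 1 < j < k. Each h_j has length at most 2, and lies in a hub or joins an endpoint pad to a spine.

Fewer than p letters of u_j cancel against u_{j+1}. Otherwise, by Lemma 10, u_j⁻¹ and u_{j+1} run along the same wire in the same direction, and so leave the same terminal. Hubs are trees, so h_j is then empty and the walk backtracks.

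Cut each inner u_j at its midpoint and reduce the resulting pieces separately. Counting cancellation against the h's, each u_j loses at most 2p letters at either end. The midpoints survive, so nothing further cancels.

An inner segment would keep at least 16p letters, while σ_a has only 4p. Hence k ≤ 2, and some u_j keeps at least (4p−6)/2 ≥ p letters. By Lemma 10, this surviving part is the corresponding subpath of σ_a itself. The segment u_j exceeds it by at most 2p at either end, so it reaches no terminal.

Thus k = 1 and the walk stays inside wire a. By (∗) its trace is already reduced. It agrees with σ_a on a subpath and has the same trace, so by (∗) it equals σ_a. ∎

For x ∈ {0,1}ᵐ, write (q,x) for the term ((q,x₁),…,(q,xₘ)) of P. These terms and the constants in D are the *real terminals*. Choosing one wire with label a in every example gives a copy of w_a in P between two real terminals, which we call a *real wire*. Real wires join, in both directions, each configuration (q,x) with q ≠ ⊥ to its successor, and each d to (⊥, y_d0…0).

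**Lemma 13.** *The succinct system is satisfiable if and only if P has a solution.*

*Proof. The "if" direction.* Let φ be a solution. The values at the two ends of a real wire are related by the partial order. Real wires run both ways, so these values are equal. Put ψ(y) = φ(⊥, y0…0). Then ψ(y_d) = d, and φ(q_{R,j}, z0…0) = ψ(f_{R,j}(z)). The products of the main literals now give all the constraints.

*The "only if" direction.* Let ψ satisfy the system. Put φ(d) = d. Let φ(q,x) = ψ(y), where y is the content of the first n registers at the end of the run from (q,x). Then φ has equal values at the ends of each real wire, and it satisfies the products of main literals. We must extend it to all of P.

For each label a and value d, fix a *standard assignment* that satisfies w_a with both terminals equal to d. It exists by reflexivity. Suppose the terminals of a hub H of E₁ have values satisfying its main literal, if it has one. These values *spread* to the wires at H: the joints and pads of each wire get the standard assignment for the value of its terminal in H.

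Fix a literal λ_a on each σ_a. A *gate* is a literal of P whose coordinates are all copies of the same λ_a. Let P′ be the incidence graph of P with the gates deleted.

In Eᵢ, a *strip* consists of the inner vertices of a copy of σ_a, with their pads and naming literals. Deleting all strips leaves components that we call *regions*. Each region contains exactly one hub.

*Claim. The i-th projection of a component of P′ meets at most one region.*

Otherwise some walk in P′ has an i-th coordinate that passes through a strip from one end to the other. Reverse it if necessary. The strip with its two ends is a tree, so the trace reduces to that of some σ_a. All m coordinates have this same trace. By Lemma 12 their images in T start at the same joint, and by (∗) these images coincide throughout. The i-th image passes through λ_a, so the walk passes through a gate. This contradiction proves the claim.

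Now let C be a component of P′. By the claim, its first projection lies within the region of one hub H and the strips adjacent to it. We choose values on H, spread them, and give each term of C the value of its first coordinate. This satisfies every literal of C. The values on H are chosen as follows.

- Suppose C contains a real terminal u. By the claim, applied in all coordinates, any other real terminal of C shares a product of main literals with u. Give H the values of φ on that literal, or on u alone if there is no such literal.
- Otherwise, choose any values that satisfy H.

There is one exception. A pad of a gate occurs only in that gate and possibly in one naming literal. We give it its standard value for the value of φ at the ends of the real wire through the gate.

It remains to check the gates. The two joints of a gate are connected in P′, along its real wire, to the two terminals of that wire. These terminals have the same value d. So both joints and all pads of the gate have their standard values for d, and the gate is satisfied. The only pinned terms are the constants in D, which have kept their values. ∎

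The encoding takes polynomial time, so Lemmas 2 and 13 prove Theorem 8.

Succinct systems may also use any fixed definable relation. Each such constraint is replaced by its definition, with auxiliary variables numbered by the index of the constraint.

**Corollary 14.** *Let N be wired and have at least two constants. Then CONS(N) is PSPACE-hard, and it is in EXPTIME or coNEXPTIME-complete. In particular, N is wired whenever two binary predicates are permutations of D.*

*Proof.* Take a deterministic polynomial-space machine with a unique accepting configuration, which is its own successor. Equate each configuration with its successor, and pin the initial and accepting configurations to different values. This succinct system is unsatisfiable exactly when the machine accepts.

The dichotomy theorem of Bulatov [2] and Zhuk [19], in the form conjectured in [3], gives two cases for relations with all constants available. In the first, explicit constraint systems can be solved in polynomial time, and we solve P in exponential time. In the second, there is a map from a subset of D onto {0,1} under which the preimage of every Boolean relation is definable, using equality. We can then express succinct 3-SAT, which is NEXPTIME-complete [13].

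Given two permutations, let α and β each consist of |D|! forward steps along one of them, and take equality as the order. ∎

## 4 Negative Examples with Two Constants

**Theorem 15.** *Let N have the constants 0 and 1.*

*(a) If N is path-like, then CONS(N) is*

- *in P if ρ(N) = 0;*
- *in P if the only nonempty nogoods are the two belonging to a single = or ≠ channel;*
- *NP-complete in all other cases with ρ(N) = 1;*
- *PSPACE-complete if ρ(N) ≥ 2.*

*(b) If N is not path-like, and N is named or has ρ(N) ≥ 2, then CONS(N) is*

- *PSPACE-complete if N is affine;*
- *EXPTIME-complete if N is Horn or dual Horn;*
- *coNEXPTIME-complete otherwise.*

We first determine where Theorem 8 applies, and then treat the path-like examples with at most one recurrent channel.

**Lemma 16.** *N is wired if ρ(N) ≥ 2, or if N is named and not path-like.*

*Proof.* Say that a chain *carries a to b* if its relation contains (a,b) and (1−a,1−b), but not (a,1−b). This property composes. Two chains that carry a to a satisfy condition 1 of Definition 5.

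Let ν be a nogood with distinct positions x and y. Write xy for the step with entry x and exit y in which the other positions of ν are named by their values in ν. By minimality of ν, this step carries ν(x) to 1−ν(y). It needs no names if ν has width 2. Condition 3 says that no exit position equals the next entry position, where positions of different predicates count as different.

Suppose ρ(N) ≥ 2. One of three cases holds.

1. *There are two monotone channels.* Orient them as xy and uv so that both carry 1 to 1. If y ≠ u and v ≠ x, take α = xy and β = uv. Otherwise, by symmetry, y = u. Then v ≠ x, and xv also carries 1 to 1. Take α = xy and β = xv.
2. *Two different channels carry 1 to 0 and 0 to 1, respectively.* Each does so in both directions. If they are disjoint, say {x,y} and {u,v}, take α = (xy)(uv) and β = (yx)(uv). If they are {x,y} and {y,z}, then xz carries 1 to 1. Take α = (xy)(zy) and β = (xz)(xz).
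3. *The only channels are a ≠ channel {x,y} and a monotone channel.* They are disjoint, since otherwise their composition would give a third channel. Let uv be the monotone channel, oriented to carry 1 to 1. Take α = (xy)(xy) and β = (uv)(uv).

Now let N be named and not path-like, so that some nogood has width at least 3. If such a nogood has a value a at two positions x, y and the value 1−a at a position z, take α = xz and β = yz.

Otherwise all nogoods of width at least 3 are constant. By symmetry, suppose one of them consists of 1s. Since N is not path-like, it is not Horn, so some nogood of width at least 2 consists of 0s. This gives a step uv carrying 0 to 1. Three positions of the first nogood give six steps carrying 1 to 0. At least two of these, s and s′, have entry different from v and exit different from u. Take α = s(uv) and β = s′(uv). ∎

A single = or ≠ channel leads to connectivity in a product of digraphs. In the next lemma, walks may follow arcs in either direction. The second statement is known [9], as is the mountain-climbing argument used in the proof.

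**Lemma 17.** *Given digraphs G₁,…,Gₘ and vertices s, t of their direct product G, one can decide in polynomial time whether a walk joins s and t. Moreover, G has a closed walk of odd length if and only if every Gᵢ has one.*

*Proof.* For an interval I of integers, let G[I] have vertices (v,k) with *level* k ∈ I, and an arc (u,k) → (v,k+1) for each arc u → v. For finite I, a component is *full* if it meets the bottom and top levels.

Let I have at least two levels, and take two walks from bottom to top. Form a graph on the pairs of times at which their levels agree, joining two pairs if both times differ by one. Only the pair of starting times and the pair of finishing times have odd degree, so they are connected. The two walks can thus be traversed together at equal levels, and by induction so can m walks.

It follows that, for full components Cᵢ of Gᵢ[I], exactly one full component of G[I] projects into them. It contains all tuples of their top vertices and all tuples of their bottom vertices. This also holds when I has one level.

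Call I *good* for s if (s,0) lies in a full component of G[I]. The interval {0} is good. Let I be good, and let Cᵢ be the component of (sᵢ,0). Adding a top level keeps I good exactly when every Cᵢ has a top vertex with an outgoing arc in Gᵢ. The bottom is symmetric. Let n bound the number of vertices of each Gᵢ. Extend I until it has n+1 levels or no extension is possible, and do the same for t.

Suppose the process stops early for s. It has then found the entire component of (s,0) in G[ℤ]. So t is joined to s exactly when its process ends with the same interval and the same Cᵢ, up to a common shift of levels. The case where it stops early for t is symmetric.

Suppose both processes reach n+1 levels. Each Cᵢ then contains some vertex of Gᵢ on two levels. Hence the component of sᵢ in Gᵢ has a simple cycle of nonzero net length, meaning forward minus backward arcs. From any vertex of that component we can walk to this cycle and round it, rising without bound and never falling more than n levels below the start. We can descend in the same way. Therefore every finite interval containing I is good, and likewise for t.

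By taking a large interval, we see that (s,0) and (t,k) are connected exactly when (sᵢ,0) and (tᵢ,k) are connected in Gᵢ[ℤ] for all i. For each i, these k form a residue class or the empty set, computable from a spanning tree. The Chinese remainder theorem decides whether there is a common k.

Finally, let each Gᵢ have a closed walk of odd length, oriented to have net length kᵢ > 0. Start it at a lowest point sᵢ. Repeating these walks shows that [0,n] is good for s. By the last paragraph, (s,0) is connected to (s,k₁⋯kₘ), which gives an odd closed walk. The converse follows by projection. ∎

The parity of a walk from s to t can be prescribed by adding a directed 2-cycle as one more factor.

**Lemma 18.** *The upper bounds of Theorem 15(a) hold when ρ(N) ≤ 1.*

*Proof.* Treat pins as nogoods of width 1. If there is a recurrent channel, it defines a digraph in each Eᵢ, and the product of these digraphs in P.

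Suppose there is a ≠ channel. Then N is bijunctive and has no other channel. So P has no solution exactly when there is an odd closed walk, or two terms with forced values are joined by a walk of the wrong parity. We guess these terms and the reasons for their values, and apply Lemma 17.

Otherwise N cannot have both an OR and a NAND channel. After exchanging 0 and 1 if necessary, every nogood is of one of three kinds:

- a single 0, which makes its term a *source*;
- a pair (1,0) on the recurrent channel;
- a set of 1s.

Then P has no solution exactly when all terms of some occurrence of a nogood of the third kind can be reached from sources along the channel. We guess the occurrence and the sources, with the literals or pins that make them sources. For an = channel we apply Lemma 17. For a ≤ channel we also guess the path lengths in binary, and check them in each factor by matrix powering.

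This gives membership in NP. If the only nonempty nogoods are those of one = or ≠ channel, then only the boundedly many pinned terms have forced values, and no guessing is needed.

If ρ(N) = 0, only the sources themselves are reachable. Unsolvability is then witnessed by one of finitely many patterns of literals and pins with prescribed equalities between their arguments. Such a pattern occurs in P exactly when it occurs in each coordinate, which can be checked in polynomial time. ∎

**Lemma 19.** *In the third case of Theorem 15(a), CONS(N) is NP-hard.*

*Proof.* The following problem is NP-hard, by the encoding of truth values as residues in [17]. Given n₁,…,nₘ in unary and sets Fᵢ of residues modulo nᵢ, is there k ≥ 0 with k mod nᵢ ∈ Fᵢ for all i? We may assume m ≥ 2 and, by doubling, that all moduli and all members of the Fᵢ are even.

Let R be the predicate of the recurrent channel. The example Eᵢ has the head of N and a private constant c_r for each residue r. For each r it has an R-literal with c_r and c_{r+1} on the channel. Every position not mentioned here or below holds a new constant. A term of P with such a coordinate occurs only once.

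If the channel is ≤, add channel literals from 1 to c₀, and from c_r to 0 for r ∈ Fᵢ. Then P has no solution exactly when it has a directed path from 1 to 0, that is, when k exists.

If the channel is = or ≠, there is a further nonempty nogood ν, of some predicate R′. Choose it of width 1 if possible. If this is impossible, the proof of Lemma 18 shows that the channel is = and that ν is constant. In either case let v be the value in ν, and let c₀ be the constant v in every example. For each r ∈ Fᵢ do the following.

- If R′ = R, put c_r in those positions of ν that lie outside the channel, in the r-th literal.
- If R′ ≠ R, add an R′-literal with c_r in the positions of ν.

Call a tuple of cycle constants *accepted* if its residues lie in the respective Fᵢ. Apart from the channel constraints and pins, P requires exactly that accepted tuples have the value 1−v. Indeed, the value v would complete ν. The value 1−v can be extended to the literal: either the position of ν is constant in the relation, or no nogood consists only of the value 1−v.

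The channel forms disjoint cycles in P. On the cycle through the constant v, all accepted tuples are forced to v. So there is no solution if k exists. If k does not exist, this cycle has no accepted tuple. On every other cycle we can give the value 1−v to all tuples whose first residue is even, and we obtain a solution. ∎

*Proof of Theorem 15.* Lemmas 18 and 19 settle part (a) for ρ(N) ≤ 1.

Explicit systems over path-like relations can be solved in NL, and over affine relations in ⊕L [1]. Both therefore need only polylogarithmic space. Running these algorithms on P, and recomputing its literals on demand, takes polynomial space. Horn and dual Horn systems can be solved in polynomial time, which gives EXPTIME.

In all remaining cases N is wired by Lemma 16, so CONS(N) is PSPACE-hard by Corollary 14. If N is neither bijunctive, affine, Horn nor dual Horn, then every Boolean relation is definable with constants [15]. Theorem 8 and succinct 3-SAT give coNEXPTIME-hardness.

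Let N be Horn and not path-like; the dual case is symmetric. Some nogood of width at least 3 contains exactly one 0. Project to its positions, and fix all but two of its 1-positions to 1. The resulting relation S(x,y,z) excludes 110. It contains 111, 100 and 010 by minimality, and 000 because Horn relations are closed under conjunction.

If S contains 001, then S(x,x,z) defines x ≤ z. Otherwise S lacks 011 or 101, and a projection defines z ≤ x or z ≤ y. So ≤ is definable, and ∃w (S(x,y,w) ∧ w ≤ z) defines x ∧ y → z.

Now take an alternating polynomial-space machine with binary branching and a unique accepting configuration. Such machines accept exactly EXPTIME [7]. Use implications to state that a configuration is accepting if both successors are (universal states) or if either one is (existential states). Pin the accepting configuration to 1 and the initial one to 0. This succinct system is unsatisfiable exactly when the machine accepts, and Theorem 8 applies. ∎

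**Corollary 20.** *For every negative example with two constants and body predicates of arity at most two, CONS(N) is in P, NP-complete or PSPACE-complete.*

Indeed, such an example is bijunctive, so part (a) applies.

## 5 Conclusion

Two constants in a fixed negative example suffice to produce five levels of complexity. None of the following instances of Theorem 15 needs names.

| Relations in the body of N | CONS(N) |
|---|---|
| x ≠ y | in P |
| x ≤ y | NP-complete |
| two predicates, both x ≠ y | PSPACE-complete |
| z = x ∧ y | EXPTIME-complete |
| z = x ∧ y and x ≠ y | coNEXPTIME-complete |

For two constants and binary predicates, the format of Kietz's negative examples, PSPACE is the ceiling. These statements concern consistency only. Consistent clauses can be exponentially large, so the bounds do not transfer directly to PAC-learning [6].

One family with two constants remains unclassified: unnamed examples that are not path-like and have at most one recurrent channel. The one-in-three relation on its own is an instance. The upper bounds of Theorem 15(b) hold for this family, but our lower bounds use names to keep the pads of different steps separate.
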